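\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\yb}{\overline{y}}
\newcommand{\yh}{y_{\varrho h}}

\begin{document}

\title{A short proof of the finite element error estimates for
boundary value tracking on the square and the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langer, L\"oscher, Steinbach and Yang estimated the $L^2$ tracking error of a
tensor-product finite element scheme for an elliptic control problem with
boundary observation and energy regularization on the unit square and cube.
We give a shorter proof, which needs neither regularization error estimates
nor elliptic regularity in fractional Sobolev spaces. For mesh size $h$ and
regularization parameter $\varrho\le h$, the order $s\in[0,1]$ holds for all
targets in $H^s$. The orders $3/2$ and $2$ hold for $\varrho\le h^{3/2}$ and
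$\varrho\le h^2$ if, as in the original work, the target has an extension
with zero normal derivative in $H^2$ and $H^{5/2}$, respectively. These
estimates do not require a quasi-uniform mesh.
\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)^d$, $d=2,3$, and $\Gamma=\partial\Omega$. Given a target
$\yb\in L^2(\Gamma)$ and a parameter $\varrho>0$, the boundary tracking
problem with energy regularization asks for a state $y_\varrho$ and a control
$u_\varrho$ which minimize
\begin{equation}\label{cost}
 \frac12\,\|y_\varrho-\yb\|_{L^2(\Gamma)}^2
 +\frac12\,\varrho\,\|u_\varrho\|_{[H^1(\Omega)]^*}^2
\end{equation}
under the constraint, understood in the weak sense,
\begin{equation}\label{bvp}
 -\Delta y_\varrho+y_\varrho=u_\varrho\quad\mbox{in }\Omega,\qquad
 \partial_n y_\varrho=0\quad\mbox{on }\Gamma .
\end{equation}
The variant with $L^2$ regularization was studied in \cite{MNN}. Langer,
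L\"oscher, Steinbach and Yang \cite{LLSY} discretize
\eqref{cost}--\eqref{bvp} by multilinear elements with zero normal
derivative. Their main result, Lemma~3.1 together with (16) and (17) in
\cite{LLSY}, bounds the distance of the discrete state from the target with
the orders $0$, $1/2$, $1$, $3/2$ and $2$, according to the regularity of the
target and the choice of $\varrho$. Their proof, the only one known to us,
passes through the continuous minimizer. It combines regularization error
estimates from \cite{abstract}, mapping properties of $I-\Delta$, sharp trace
theory, $H^1$ stability of the $L^2$ projection, and approximation estimates
in $H^{1/2}(\Omega)$, $H^{3/2}(\Omega)$ and $H^{5/2}(\Omega)$.

We obtain all five estimates, see Theorem~\ref{main}, from one inequality
which compares the discrete state with an arbitrary $w\in H^2(\Omega)$. The
key observation is that the system operator is a sum of commuting positive
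one-dimensional operators and a positive multiple of the identity.
Consequently, a volume load changes the boundary values of the discrete
solution by at most its $L^2$ norm, for every mesh and every $\varrho$. For
the two highest orders, $w$ is simply the given extension of the target. For
first order it is a dilated harmonic extension.

Several of the ideas are classical. The scheme is a boundary penalty method,
and comparison by Green's formula, with the residual $\varrho\,\partial_n w$,
comes from the analysis of such methods; see Babu\v{s}ka \cite{Bab} and
Barrett and Elliott \cite{BE}. Diagonalization by tensor products goes back
to Lynch, Rice and Thomas \cite{LRT}. Lemma~\ref{harmonic} uses Rellich's
identity \cite{Rel} in the manner of Payne and Weinberger \cite{PW}, and the
monotonicity of means of subharmonic functions. It is an elementary
substitute, on the cube, for the $H^{3/2}$ regularity theory of Jerison and
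Kenig \cite{JK}. Intermediate orders are obtained by interpolation, as in
\cite{abstract}. No result of these papers is assumed here. We rely only on
textbook facts about Sobolev spaces and multilinear elements.

We write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the inner product
and the norm of $L^2(D)$, and we set
$|w|_{H^2(D)}^2=\sum_{i,j}\|\partial_i\partial_jw\|_D^2$ and
$\|\yb\|_{H^1(\Gamma)}^2=\|\yb\|_\Gamma^2+\|\nabla_\Gamma\yb\|_\Gamma^2$, where
$\nabla_\Gamma$ is the tangential gradient. Constants $c$ depend at most on
$d$ and on the Sobolev index $s$.

\section{State-based formulation and harmonic approximation}

The weak form of \eqref{bvp} says that $y_\varrho$ is the Riesz representative
of $u_\varrho$ in $H^1(\Omega)$. The two norms therefore agree, and
\eqref{cost} becomes a functional of the state alone,
\[
 \widetilde J(y)=\frac12\,\|y-\yb\|_\Gamma^2
 +\frac12\,\varrho\,\|y\|_{H^1(\Omega)}^2 .
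\]
Its quadratic part corresponds to the inner product
\[
 b(y,v):=\langle y,v\rangle_\Gamma+\varrho\,\langle y,v\rangle_{H^1(\Omega)} .
\]
We will not need the continuous minimizer. The following lemma supplies the
comparison function for the first order estimate.

\begin{lemma}\label{harmonic}
Let $\yb$ be the trace of a function $G\in H^2(\Omega)$, and let
$0<\delta\le1/2$. Then there is a harmonic function $w\in H^2(\Omega)$ with
\begin{equation}\label{harm}
 \delta^{-1}\|\yb-w\|_\Gamma+\|w\|_\Omega+\|\partial_nw\|_\Gamma
 +\delta^{1/2}|w|_{H^2(\Omega)}\le c\,\|\yb\|_{H^1(\Gamma)} .
\end{equation}
\end{lemma}

\begin{proof}
Solve $\Delta p=\Delta G$ for $p\in H_0^1(\Omega)$ by a sine series. Parseval's
identity gives $|p|_{H^2(\Omega)}=\|\Delta G\|_\Omega$, so $z=G-p$ is a
harmonic extension of $\yb$ in $H^2(\Omega)$. For the rest of this proof we
move the origin to the center of $\Omega$. Then $x\cdot n=1/2$ and $|x|\le1$
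on $\Gamma$. We integrate Rellich's identity
\[
 \operatorname{div}\big(|\nabla z|^2x-2\,(x\cdot\nabla z)\nabla z\big)
 =(d-2)\,|\nabla z|^2\ge0,
\]
in which the vector field belongs to $W^{1,1}(\Omega)$. Since
$\nabla z=\nabla_\Gamma\yb+(\partial_nz)\,n$ on $\Gamma$, the result is
\[
 \|\partial_nz\|_\Gamma^2\le\|\nabla_\Gamma\yb\|_\Gamma^2
 -4\,\langle x\cdot\nabla_\Gamma\yb,\partial_nz\rangle_\Gamma,
 \qquad\mbox{hence}\qquad
 \|\partial_nz\|_\Gamma\le5\,\|\nabla_\Gamma\yb\|_\Gamma .
\]
Put $f=z^2+|\nabla z|^2$ and $N(r)=\int_{r\Gamma}f$ for $0<r\le1$. We have just
shown that $N(1)\le c\,\|\yb\|_{H^1(\Gamma)}^2$. The dilations $z_r(x)=z(rx)$
tend to $z$ in $H^2(\Omega)$ as $r\to1$, so $N$ is continuous at $1$. For
$r<1$ we differentiate $N$ face by face. Each face of $r\Gamma$ moves outward
with speed $1/2$, and its growth in the tangential directions adds a
nonnegative term because $f\ge0$. Thus
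\[
 N'(r)\ge\frac12\int_{r\Gamma}\partial_nf=\frac12\int_{r\Omega}\Delta f
 =\|\nabla z\|_{r\Omega}^2+|z|_{H^2(r\Omega)}^2 .
\]
It follows that
\[
 N(r)\le N(1),\qquad
 \delta\,|z|_{H^2((1-\delta)\Omega)}^2\le N(1),\qquad
 \|z\|_\Omega^2\le\frac12\int_0^1N(r)\,dr\le N(1).
\]
For $w=z_{1-\delta}$, these inequalities bound the last three terms on the
left of \eqref{harm} after a change of variables. For the first term we use
$\partial_rz_r(x)=x\cdot(\nabla z)(rx)$ to get
\[
 \|\yb-w\|_\Gamma\le\int_{1-\delta}^1\|\partial_rz_r\|_\Gamma\,dr
 \le c\,\delta\,N(1)^{1/2}. \qedhere
\]
\end{proof}

\section{FE error estimates on tensor product meshes}

Let $0=\xi_0<\xi_1<\dots<\xi_n=1$, $n\ge3$, be any partition, and let $h$ be
the length of its longest interval. As in \cite{LLSY}, the space
$S_h=\widetilde S_h^1(0,1)$ consists of the continuous piecewise linear
functions which are constant on $[0,\xi_1]$ and on $[\xi_{n-1},1]$, and
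$Y_h=\otimes_{i=1}^dS_h$. The discrete state $\yh$ is the minimizer of
$\widetilde J$ in $Y_h$, that is,
\begin{equation}\label{scheme}
 b(\yh,v)=\langle\yb,v\rangle_\Gamma\quad\mbox{for all }v\in Y_h .
\end{equation}
We start with the stability property announced in the introduction.

\begin{lemma}\label{stability}
Let $\varrho>0$, $g\in L^2(\Gamma)$ and $f\in L^2(\Omega)$. If $q\in Y_h$
satisfies $b(q,v)=\langle g,v\rangle_\Gamma+\langle f,v\rangle_\Omega$ for all
$v\in Y_h$, then
\[
 \|q\|_\Gamma\le\|g\|_\Gamma+\|f\|_\Omega .
\]
\end{lemma}

\begin{proof}
For $f=0$, test with $v=q$. By linearity it remains to treat $g=0$. Define a
symmetric positive definite operator $A$ on $S_h$ by
\[
 \langle Ap,\ell\rangle_{(0,1)}
 =\varrho\,\langle p',\ell'\rangle_{(0,1)}+p(0)\ell(0)+p(1)\ell(1),
 \qquad p,\ell\in S_h .
\]
Given $p$, choose the $\ell\in S_h$ which has the same end values and is
affine on $[\xi_1,\xi_{n-1}]$. Then
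$\langle p',\ell'\rangle_{(0,1)}=(p(1)-p(0))^2/(\xi_{n-1}-\xi_1)\ge0$ and
$\|\ell\|_{(0,1)}^2\le p(0)^2+p(1)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{oned}
 p(0)^2+p(1)^2\le\|Ap\|_{(0,1)}^2 .
\end{equation}
Let $A_i$ denote $A$ acting on $Y_h$ in the variable $x_i$, and put
$B=\varrho I+\sum_iA_i$. By Fubini's theorem,
$\langle Bq,v\rangle_\Omega=b(q,v)=\langle f,v\rangle_\Omega$ for $v\in Y_h$,
so $\|Bq\|_\Omega\le\|f\|_\Omega$. Products of orthonormal eigenfunctions of
$A$ form an $L^2$ orthonormal basis of $Y_h$ which diagonalizes every $A_i$.
The corresponding eigenvalues $\lambda_i$ are positive, so that
$\sum_i\lambda_i^2\le(\varrho+\sum_i\lambda_i)^2$. Integrating \eqref{oned}
over the lines parallel to each axis, we conclude that
\[
 \|q\|_\Gamma^2\le\sum_{i=1}^d\|A_iq\|_\Omega^2\le\|Bq\|_\Omega^2
 \le\|f\|_\Omega^2 . \qedhere
\]
\end{proof}

\begin{lemma}\label{comparison}
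For all $\varrho>0$, $\yb\in L^2(\Gamma)$, $w\in H^2(\Omega)$ and $w_h\in Y_h$,
\begin{equation}\label{comp}
\begin{split}
 \|\yh-\yb\|_\Gamma\le{}&2\,\|\yb-w\|_\Gamma
 +\varrho\,\big(\|\partial_nw\|_\Gamma+\|w-\Delta w\|_\Omega\big)\\
 &+\|w-w_h\|_\Gamma+\varrho^{1/2}\,\|w-w_h\|_{H^1(\Omega)} .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $Rw$ be the $b$-orthogonal projection of $w$ onto $Y_h$. Then
$\|w-Rw\|_\Gamma$ is at most $b(w-w_h,w-w_h)^{1/2}$, and hence at most the
second line of \eqref{comp}. By \eqref{scheme} and Green's formula,
\[
 b(\yh-Rw,v)=\langle\yb-w-\varrho\,\partial_nw,v\rangle_\Gamma
 -\varrho\,\langle w-\Delta w,v\rangle_\Omega
 \quad\mbox{for all }v\in Y_h .
\]
Now apply Lemma~\ref{stability} to $q=\yh-Rw$, and write
$\yh-\yb=q+(Rw-w)+(w-\yb)$.
\end{proof}

\noindent
For $w_h$ we take a nodal interpolant in which the boundary values are copied
to the adjacent nodes. The next lemma, proved in the appendix, records its
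properties. For $k=1$, the boundary $\partial D$ carries the counting measure.

\begin{lemma}\label{interpolation}
Let $h\le1/9$. On the cubes $D=(0,1)^k$, $k=1,2,3$, there are linear operators
$\Pi:C(\overline D)\to\otimes_{i=1}^kS_h$ which commute with restriction to
faces and satisfy, for all $w\in H^2(D)$,
\begin{equation}\label{int}
 h^{-1}\|w-\Pi w\|_D+\|w-\Pi w\|_{H^1(D)}
 \le c\,\big(h\,|w|_{H^2(D)}+h^{1/2}\|\partial_nw\|_{\partial D}\big).
\end{equation}
\end{lemma}

\begin{theorem}\label{main}
Let $\Omega=(0,1)^d$, $d=2,3$, and let $\yh\in Y_h$ solve \eqref{scheme}. For
all $\varrho>0$ and $\yb\in L^2(\Gamma)$,
\begin{equation}\label{e0}
 \|\yh-\yb\|_{L^2(\Gamma)}\le\|\yb\|_{L^2(\Gamma)} .
\end{equation}
If $\yb\in H^s(\Gamma)$ with $0\le s\le1$, and $\varrho\le h$, then
\begin{equation}\label{es}
 \|\yh-\yb\|_{L^2(\Gamma)}\le c\,h^s\,\|\yb\|_{H^s(\Gamma)} .
\end{equation}
If $\yb$ is the trace of some $\yb_e\in H^2(\Omega)$ with $\partial_n\yb_e=0$,
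and $\varrho\le h^{3/2}$, then
\begin{equation}\label{e32}
 \|\yh-\yb\|_{L^2(\Gamma)}\le c\,h^{3/2}\,\|\yb_e\|_{H^2(\Omega)} .
\end{equation}
If moreover $\yb_e\in H^{5/2}(\Omega)$ and $\varrho\le h^2$, then, with $F$
running over the faces of $\Omega$,
\begin{equation}\label{e2}
 \|\yh-\yb\|_{L^2(\Gamma)}\le c\,h^2\,
 \Big(\|\yb_e\|_{H^2(\Omega)}+\sum_F|\yb|_{H^2(F)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The inequality $\widetilde J(\yh)\le\widetilde J(0)$ gives \eqref{e0}. This
implies the other estimates when $h>1/9$, so let $h\le1/9$. We always use
\eqref{comp} with $w_h=\Pi w$. By \eqref{int} and the trace inequality
$\|v\|_\Gamma^2\le c\,\|v\|_\Omega\|v\|_{H^1(\Omega)}$, see
\cite[Theorem~1.6.6]{BS},
\begin{equation}\label{inttrace}
 \|w-\Pi w\|_\Gamma+h^{1/2}\|w-\Pi w\|_{H^1(\Omega)}
 \le c\,\big(h^{3/2}|w|_{H^2(\Omega)}+h\,\|\partial_nw\|_\Gamma\big).
\end{equation}

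\emph{Proof of \eqref{es}.} If $\yb$ is the trace of a smooth function, take
$w$ from Lemma~\ref{harmonic} with $\delta=h$. By \eqref{harm},
\eqref{inttrace} and $\varrho\le h$, every term on the right of \eqref{comp}
is at most $c\,h\,\|\yb\|_{H^1(\Gamma)}$. Such traces are dense in
$H^1(\Gamma)$: localize to a part of $\Gamma$ which is a Lipschitz graph over
a hyperplane, mollify in that hyperplane, extend constantly in the remaining
variable, and cut off. The linear map $\yb\mapsto\yh|_\Gamma-\yb$ has norm at
most $1$ on $L^2(\Gamma)$ by \eqref{e0}, and by density it has norm at most
$c\,h$ from $H^1(\Gamma)$ to $L^2(\Gamma)$. Since
$H^s(\Gamma)=[L^2(\Gamma),H^1(\Gamma)]_s$ with equivalent norms, see
\cite[Appendix~B]{McL}, we obtain \eqref{es}.

\emph{Proof of \eqref{e32}.} For $w=\yb_e$, the estimates \eqref{comp} and
\eqref{int} give
\begin{equation}\label{smooth}
 \|\yh-\yb\|_\Gamma\le\|\yb-\Pi\yb_e\|_\Gamma
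 +c\,(\varrho+\varrho^{1/2}h)\,\|\yb_e\|_{H^2(\Omega)} ,
\end{equation}
and \eqref{inttrace} bounds the first term on the right by
$c\,h^{3/2}|\yb_e|_{H^2(\Omega)}$.

\emph{Proof of \eqref{e2}.} A face $F$ is flat, so the trace maps
$H^\sigma(\Omega)$ continuously into $H^{\sigma-1/2}(F)$ for all $\sigma>1/2$.
In particular, $\yb|_F\in H^2(F)$. Let $F'$ be an adjacent face, normal to the
$x_i$-axis. The traces of $\partial_i\yb_e\in H^{3/2}(\Omega)$ lie in $H^1(F)$
and $H^1(F')$, and they agree on $\overline F\cap\overline{F'}$ by the density
of smooth functions. The trace on $F'$ is zero. Hence $\yb|_F$ has zero normal
derivative on $\partial F$, and Lemma~\ref{interpolation} with $D=F$ yields
\[
 \|\yb-\Pi\yb_e\|_F=\|\yb-\Pi(\yb|_F)\|_F\le c\,h^2\,|\yb|_{H^2(F)} .
\]
Inserting this into \eqref{smooth} completes the proof.
\end{proof}

\noindent
The estimates \eqref{e0} and \eqref{es}, with $s=1/2$ and $s=1$, contain
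\cite[Lemma~3.1]{LLSY}, without its assumptions on extensions of $\yb$. The
estimates \eqref{e32} and \eqref{e2} imply \cite[(16), (17)]{LLSY}, since the
$H^2(\Gamma)$ norm controls the seminorms on the faces. The original argument
uses the bound
$\|y_\varrho-\yb_e\|_{H^1(\Omega)}\le c\,\varrho^{1/2}\|\yb\|_{H^1(\Gamma)}$
from \cite[(8)]{LLSY}. This bound cannot hold for every extension, as
$0\ne\yb_e\in C_0^\infty(\Omega)$ shows. Lemma~\ref{stability} makes it
unnecessary, because it controls the effect of the volume residual
$\yb_e-\Delta\yb_e$ directly.

The condition $\partial_n\yb_e=0$ is the hypothesis $\yb_e\in Y$ of
\cite[Lemmas~6.3 and 6.4]{LLSY}, on which (16) and (17) there are based. It
cannot be omitted. Indeed, for $d=2$ and a uniform mesh, $\yh$ is constant on
$(0,h)\times\{0\}$, so that every smooth $\yb_e$ satisfies
\[
 \liminf_{h\to0}\,h^{-3/2}\,\|\yh-\yb\|_\Gamma
 \ge12^{-1/2}\,|\partial_1\yb_e(0,0)| .
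\]
Without the condition, \eqref{e2} would fail for $\yb_e=x_1$, and \eqref{e32}
would fail because the $H^2(\Omega)$ norm does not control point values of
the gradient.

\section{Fast solvers}

The solver analysis of \cite[Section~4]{LLSY} is independent of the error
estimates. For completeness we recall the standard argument, for a uniform
mesh. Let $\mathbf v_B$ collect the coefficients of $v\in Y_h$ with respect to
those nodal basis functions which do not vanish on $\Gamma$. The boundary mass
matrix is given by $(\mathbf M_{BB}\mathbf v_B,\mathbf v_B)=\|v\|_\Gamma^2$,
which is equivalent to $h^{d-1}|\mathbf v_B|^2$. For the Schur complement,
$(\mathbf S_{BB}\mathbf v_B,\mathbf v_B)$ is the minimum of $b(v,v)$ over the
remaining coefficients. Setting these to zero gives
$\|v\|_{H^1(\Omega)}^2\le c\,h^{d-2}|\mathbf v_B|^2$, and therefore
\[
 \mathbf M_{BB}\le\mathbf S_{BB}\le(1+c\,\varrho\,h^{-1})\,\mathbf M_{BB} .
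\]
Thus the condition number of $\mathbf S_{BB}$ is uniformly bounded for
$\varrho\le h$, which covers the parameter choices in \eqref{es}--\eqref{e2}.

\section{Conclusions and Outlook}

On the unit square and cube, the tracking error estimates of \cite{LLSY}
follow from the comparison inequality \eqref{comp} with two choices of $w$
and one interpolation operator. The constants do not depend on the ratios of
the local mesh sizes. The proof of Lemma~\ref{stability} depends on the
product structure. Lemma~\ref{comparison} carries over, up to constants, to
any Lipschitz domain and conforming space for which such a stability bound
holds. We have not addressed that bound for unstructured meshes.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{interpolation}]
We first select a quasi-uniform submesh. Starting at $0$, choose the first
node lying at least $h$ to the right of the previous choice, as long as there
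is one, and then replace the last choice by $1$. This gives nodes
$0=t_0<\dots<t_m=1$ with $h\le t_j-t_{j-1}\le3h$, and hence $m\ge3$. Let $V$ be
the space of all continuous piecewise multilinear functions on the
corresponding product mesh of $D$, and let $I_h$ be nodal interpolation into
$V$. As $k\le3$, we have $H^2(D)\subset C(\overline D)$, and the usual
interpolation and inverse estimates \cite[Chapter~4]{BS} read
\begin{equation}\label{standard}
 h^{-1}\|w-I_hw\|_D+\|w-I_hw\|_{H^1(D)}\le c\,h\,|w|_{H^2(D)},\qquad
 \|v\|_{H^1(D)}\le c\,h^{-1}\|v\|_D
\end{equation}
for $w\in H^2(D)$ and $v\in V$.

In one variable, let $T$ overwrite the nodal value at $t_1$ by that at $0$,
and the value at $t_{m-1}$ by that at $1$. Its range lies in $S_h$, and it
preserves both end values. If $T_i$ denotes $T$ acting in $x_i$, then
$\Pi:=T_1\cdots T_kI_h$ therefore maps into $\otimes_{i=1}^kS_h$ and commutes
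with restriction to faces. In terms of the hat functions $\psi_j$ of the
submesh, whose $L^2$ norms are at most $c\,h^{1/2}$,
\[
 v-Tv=\psi_1\int_0^{t_1}v'\,dt-\psi_{m-1}\int_{t_{m-1}}^1v'\,dt .
\]
With the layers $\Sigma_i=\{x\in D:x_i\notin[t_1,t_{m-1}]\}$, the
Cauchy--Schwarz inequality gives
$\|v-T_iv\|_D\le c\,h\,\|\partial_iv\|_{\Sigma_i}$ for $v\in V$. By the inverse
estimate, $\|T_iv\|_D\le c\,\|v\|_D$. We apply the identity
$v-T_1\cdots T_kv=\sum_iT_1\cdots T_{i-1}(v-T_iv)$ to $v=I_hw$ and use
\eqref{standard} to find
\[
 h^{-1}\|I_hw-\Pi w\|_D\le c\sum_{i=1}^k\|\partial_iI_hw\|_{\Sigma_i}
 \le c\,h\,|w|_{H^2(D)}+c\sum_{i=1}^k\|\partial_iw\|_{\Sigma_i} .
\]
The inverse estimate gives the same bound for $\|I_hw-\Pi w\|_{H^1(D)}$.
Finally, $\partial_iw=\pm\partial_nw$ on the two faces normal to the
$x_i$-axis, so integration of $\partial_i^2w$ across the layers shows that
\[
 \|\partial_iw\|_{\Sigma_i}
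 \le c\,\big(h^{1/2}\|\partial_nw\|_{\partial D}+h\,|w|_{H^2(D)}\big).
\]
Together with \eqref{standard} and the triangle inequality, this proves
\eqref{int}.
\end{proof}

\end{document}
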